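# How Much Can Negative Weights Speed Up Gossip?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized learning algorithms communicate through a gossip matrix, and their cost is governed by its eigengap. It has been known since 2004 that the best gossip matrix can have negative edge weights. We study how large the resulting gain can be. Over graphs of maximum degree $\Delta$, the largest ratio between the best signed eigengap and the best nonnegative eigengap is $\Theta(\sqrt\Delta)$. Over vertex-transitive graphs it is $\Theta(\log\Delta)$. On $n$ nodes the ratio is always $O(\log n\log\Delta)$, and it can be $\Omega(\log n)$. The main tool is a Cheeger-type argument for signed Laplacians in which a random threshold is used to fold a test vector. As a consequence, on every graph, accelerated gossip with nonnegative weights is optimal up to an $O(\log n)$ factor among all stable linear averaging protocols, including signed and time-varying protocols with memory.

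## 1 Introduction

In decentralized learning, the nodes of a network train a common model by exchanging messages with their neighbors. The basic step is multiplication by a *gossip matrix*: a positive semidefinite matrix that is supported on the network and whose kernel consists of the constant vectors. Its *eigengap* $\gamma$ is the ratio of its smallest nonzero eigenvalue to its largest. For smooth strongly convex problems with condition number $\kappa$, the accelerated method of Scaman et al. (2017) reaches accuracy $\delta$ in $O(\sqrt{\kappa/\gamma}\log(1/\delta))$ rounds.

The network is usually fixed, but the weights on its edges can be chosen. Nothing in the definition requires them to be nonnegative. Xiao and Boyd (2004) optimized the weights by semidefinite programming and observed that the optimum can contain negative ones.

Nonnegative weights define a Markov chain, and their best eigengap is now well understood in terms of vertex expansion. That theory bounds an edge's contribution to the Laplacian by its length. With signed weights, large contributions can cancel, and the argument fails. We address two questions:

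- By how much can negative weights increase the best eigengap of a network?
- Can an averaging protocol that also uses memory and time-varying weights be much faster than accelerated gossip?

**Related Works.** Boyd, Diaconis and Xiao (2004) introduced the fastest mixing Markov chain, and Roch (2005) studied its dual. Olesker-Taylor and Zanetti (2022) proved a Cheeger inequality that relates its gap to vertex expansion. Kwok, Lau and Tung (2022) and Jain, Pham and Vuong (2022) sharpened that inequality. We use their duality and Gaussian projection steps. All these results require nonnegative weights.

For signed weights, the only general upper bound on the eigengap that we know is the diameter bound from Chebyshev polynomials (Chung, Faber and Manteuffel, 1994), which says nothing on graphs of logarithmic diameter. Olshevsky and Tsitsiklis (2011) proved a lower bound for memoryless averaging with arbitrary signs, on the line graph. The lower bound of Scaman et al. (2017) is likewise proved on particular graphs. Speed limits for lifted Markov chains and quantum walks appear in Chen, Lovász and Pak (1999) and Apers, Sarlette and Ticozzi (2018). To our knowledge, the worst-case gain from negative weights has not been determined, and no polylogarithmic bound on it was known.

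Our starting point is Ke and Honorio (2021). For federated community detection, they bound the gap of a fixed signed Laplacian from below, by splitting the weights according to sign and cutting a test vector at a random threshold. Agbanusi, Bronski and Kielty (2020) give other bounds for fixed signed weights. Two steps of our proofs resemble the devices of Ke and Honorio but work in the opposite direction, to bound the gap from above for all signed weightings at once. A sign split gives the factor $\sqrt\Delta$. A random threshold, used as a crease for folding, gives the polylogarithmic factor. Reflection across a separator is a familiar move in rigidity theory (Hendrickson, 1992) and in the study of optimal graph embeddings (Göring, Helmberg and Wappler, 2008).

**Summary of Our Contribution.**

- We extend the vertex-expansion Cheeger inequality to signed gossip matrices. We also prove a finer *folding inequality*, whose logarithmic factor is optimal.
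- We determine the largest gain from negative weights up to constants in terms of the degree. It is $\Theta(\sqrt\Delta)$ in general and $\Theta(\log\Delta)$ on vertex-transitive graphs.
- We show that the gain is $O(\log n\log\Delta)$ on every graph, and we construct graphs with gain $\Omega(\log n)$. In terms of $n$ alone, we leave a gap between $\log n$ and $\log^2n$.
- We prove a lower bound for stable averaging protocols that is nearly tight on every graph.

## 2 Problem Formulation

Throughout, $G=(V,E)$ is a connected graph with $n\ge2$ nodes and maximum degree $\Delta$. We write $\mathbf 1$ for the all-one vector and $\mathbf 1_S$ for the indicator of $S$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Signed Gossip Paradigm

Weights $w:E\to\mathbb R$ define a Laplacian $L_w$ through
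$$f^\top L_wf=\sum_{\{i,j\}\in E}w_{ij}(f_i-f_j)^2 .$$
These are exactly the symmetric matrices that annihilate $\mathbf 1$ and vanish at nonadjacent pairs $i\ne j$. Let $\lambda(L)=\min\{f^\top Lf: f\perp\mathbf 1,\ \|f\|=1\}$.

**Definition 1 (Optimal Eigengaps).** Let $\mathcal L^\pm=\{L_w:0\preceq L_w\preceq I\}$, and let $\mathcal L^+$ be its subset with $w\ge0$. Define
$$\gamma^\pm=\max_{L\in\mathcal L^\pm}\lambda(L),\qquad \gamma^+=\max_{L\in\mathcal L^+}\lambda(L).$$
The *gain* of $G$ is $\gamma^\pm/\gamma^+\ge1$.

The following model allows more than repeated multiplication by one matrix.

**Definition 2 (Stable Protocol).** Node $i$ stores a vector in a Euclidean space $H_i$ with a distinguished unit vector $e_i$. An input $f\in\mathbb R^V$ is loaded by the isometry $J:\mathbb R^V\to\bigoplus_iH_i$, where $(Jf)_i=f_ie_i$. Round $t$ applies a linear map $W_t$ whose $(i,j)$ block vanishes unless $i=j$ or $\{i,j\}\in E$. The output after $r$ rounds is $J^\top W_r\cdots W_1Jf$.

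The protocol is *stable* if $\|W_t\|\le1$ and $W_tJ\mathbf 1=J\mathbf 1$ for all $t$. It *$\delta$-averages* if its output has norm at most $\delta\|f\|$ for every $f\perp\mathbf 1$.

### 2.2 Accelerated Gossip Algorithm

Our benchmark is the classical second-order iteration (Muthukrishnan, Ghosh and Schultz, 1998), run with the best nonnegative weights.

> **Algorithm 1: Accelerated Nonnegative Gossip**
>
> **Input:** graph $G$, node values $f$, accuracy $\delta\in(0,1)$.
>
> 1. Find $L\in\mathcal L^+$ with $\lambda(L)=\gamma^+$ by semidefinite programming. Set $P=I-L$.
> 2. Choose $q\in[0,1)$ with $2q/(1+q^2)=1-\gamma^+$.
> 3. Set $y_0=f$, $y_1=Pf$ and $y_{t+1}=(1+q^2)Py_t-q^2y_{t-1}$.
>
> **Output:** $y_r$, where $r=\lceil2\log(2/\delta)/\sqrt{\gamma^+}\rceil$.

**Claim 1.** *On every graph and at constant accuracy, Algorithm 1 is within a factor $O(\log n)$ of the fastest stable protocol.*

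Theorem 4 makes this precise.

### 2.3 Discussion

The quantity $\gamma^\pm$ is the best eigengap in the sense of Scaman et al. (2017). The best symmetric convergence factor of Xiao and Boyd (2004) equals $(1-\gamma^\pm)/(1+\gamma^\pm)$.

Let $\gamma^{\rm mc}$ be the largest spectral gap of a symmetric Markov chain on $G$, with self-loops allowed. Then
$$\gamma^+\le\gamma^{\rm mc}\le2\gamma^+. \tag{1}$$
Indeed, $I-L$ is stochastic for $L\in\mathcal L^+$, and $(I-P)/2\in\mathcal L^+$ for every such chain $P$.

Stability says that a round preserves consensus and does not amplify perturbations. It places no restriction on signs, symmetry or memory size. Some such condition is needed, because an unrestricted protocol can add the inputs along a spanning tree and finish in twice the diameter.

## 3 Cheeger-type Inequalities for Signed Gossip Matrices

**Definition 3 (Vertex Expansion).** Let $\partial S$ be the set of nodes outside $S$ that have a neighbor in $S$. Define
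$$\psi=\min\Big\{1,\ \min_{0<|S|\le n/2}\frac{|\partial S|}{|S|}\Big\}.$$

**Theorem 1 (Signed Cheeger Inequality).** *For every graph,*
$$\frac{c\,\psi^2}{\log(2\Delta)}\le\gamma^+\le\gamma^\pm\le2\psi .$$

The first inequality is due to Kwok, Lau and Tung (2022) and Jain, Pham and Vuong (2022). The last one shows that negative weights cannot overcome a vertex bottleneck. However, Theorem 1 still allows $\gamma^\pm$ to be as large as $\sqrt{\gamma^+}$. To exclude this, we need an inequality for real-valued test vectors.

**Definition 4 (Radii).** A vector $\rho\in[0,\infty)^V$ is a *system of radii* for $f\in\mathbb R^V$ if $|f_i-f_j|\le\rho_i+\rho_j$ on every edge.

**Theorem 2 (Folding Inequality).** *Let $L\in\mathcal L^\pm$, and let $\rho$ be a system of radii for $f$. Then*
$$\text{(a)}\quad f^\top Lf\le C\log n\sum_i\rho_i^2,\qquad\qquad\text{(b)}\quad f^\top Lf\le Cn\Big(\frac1n\sum_i\rho_i^3\Big)^{2/3}.$$
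*The factor $\log n$ in (a) cannot be improved.*

Neither bound depends on the degrees, although a row of $L$ can have $\ell_1$ norm of order $\sqrt\Delta$.

## 4 The Value of Negative Weights

For $n,\Delta\ge2$, let $R(n,\Delta)$ be the largest gain of a connected graph with at most $n$ nodes and maximum degree at most $\Delta$. Let $R_{\rm vt}(\Delta)$ be the supremum of the gain over connected vertex-transitive graphs of degree at most $\Delta$.

**Theorem 3 (Gain from Negative Weights).** *For all $n,\Delta\ge2$,*
$$c\min\{\sqrt\Delta,\ \log n\}\ \le\ R(n,\Delta)\ \le\ \min\{\sqrt\Delta,\ C\log n\log\Delta\},$$
$$c\log\Delta\ \le\ R_{\rm vt}(\Delta)\ \le\ C\log\Delta .$$

In particular, $R(n,\Delta)=\Theta(\sqrt\Delta)$ whenever $\Delta\le\log^2n$. For larger degrees, the two bounds differ by a factor $O(\log\Delta)$, which we have not been able to remove.

The communication bound of Scaman et al. scales as $\gamma^{-1/2}$. Negative weights therefore improve it by a factor $O(\log n)$ at most. On some networks they improve it by $\Omega(\sqrt{\log n})$.

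## 5 Impossibility of Faster Stable Averaging

**Theorem 4.** *Every stable protocol that $\delta$-averages on $G$ uses at least*
$$\frac{1-\delta}{2\sqrt{\gamma^\pm}}\ \ge\ \frac{c\,(1-\delta)}{\sqrt{\gamma^+\,\min\{\sqrt\Delta,\ \log n\log(2\Delta)\}}}$$
*rounds. On vertex-transitive graphs, the minimum may be replaced by $\log(2\Delta)$. Conversely, Algorithm 1 can be implemented as a stable protocol, and it $\delta$-averages.*

Thus, at constant accuracy, the round complexity of stable averaging is $1/\sqrt{\gamma^+}$ on each individual graph, up to a factor $O(\log n)$. On graphs of bounded degree this holds up to a constant.

## 6 Illustrative Examples

**Graphs with no gain.** On a tree, each edge weight equals $\mathbf 1_S^\top L\mathbf 1_S$ for one side $S$ of that edge, so it is nonnegative. On an edge-transitive graph, averaging an optimal matrix over automorphisms makes all weights equal. Stars, cycles and hypercubes therefore have gain one. The star has diameter two, yet by Theorems 1 and 4 stable averaging on it takes $\Omega(\sqrt n)$ rounds at constant accuracy.

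**High-dimensional tori.** Join the points of a $k$-dimensional discrete torus that are within Euclidean distance $2\sqrt k$. A random walk must share its step length among $k$ coordinates. A wave front travels at full speed in all directions at once, and its kernel is signed. This gives gain $\Omega(k)$ at degree $e^{O(k)}$.

**Multiscale rings.** Place levels $0,\dots,S$ on a ring. Level $s$ has density proportional to $4^{-s}$ and reaches distance $2^s$. With nonnegative weights, each level contributes at most one unit of stiffness, for a total of order $S$.

With signed weights, level $s$ can apply a second difference with coefficient of order $s$. Taken alone, this term is indefinite. The finer levels have already built up stiffness of order $s^2$, which is enough to restore positivity. The total stiffness is then of order $S^2$.

| Graph | Nodes | Degree | Gain |
|---|---|---|---|
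| Tree or edge-transitive graph | any | any | $1$ |
| Torus of dimension $k$ | $(8k)^k$ | $e^{O(k)}$ | $\Theta(k)$ |
| Ring with levels $0,\dots,S$ | at most $3\cdot8^S$ | at most $20S^2$ | $\Theta(S)$ |

## Appendix A: Overview

Fix $L\in\mathcal L^\pm$ and write $Q(f)=f^\top Lf$. The folding argument uses two properties of $Q$, both valid whatever the signs of the weights.

- **(P1)** The function $\sqrt Q$ is a seminorm, and $\sqrt{Q(f)}\le\|f\|$. This follows from $0\preceq L\preceq I$.
- **(P2)** The value $Q(f)$ depends only on the edge lengths $|f_i-f_j|$.

By (P1), moving a few nodes a short distance changes $\sqrt Q$ only slightly. By (P2), reflecting $f$ at a threshold is free if no edge crosses that threshold. We alternate these two operations until $f$ has been folded to a point.

Appendices B and C prove Theorems 1 and 2. Appendix D proves the upper bounds of Theorem 3 and then constructs the two families of examples. Appendix E proves Theorem 4.

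## Appendix B: Proof of Theorem 1

Theorem 1.4 of Kwok, Lau and Tung (2022), applied to the uniform distribution, states that $\gamma^{\rm mc}\ge c\psi^2/\log(2\Delta)$. Together with (1), this gives the first inequality.

For the last inequality, fix $L\in\mathcal L^\pm$ and a set $S$ with $0<|S|\le n/2$. Put $T=V\setminus(S\cup\partial S)$. No edge joins $S$ to $T$, so $\mathbf 1_S^\top L\mathbf 1_T=0$. Since $L\mathbf 1=0$,
$$Q(\mathbf 1_S)\le Q(\mathbf 1_S)+Q(\mathbf 1_T)=Q(\mathbf 1-\mathbf 1_{\partial S})=Q(\mathbf 1_{\partial S})\le|\partial S| .$$
The projection of $\mathbf 1_S$ onto $\mathbf 1^\perp$ has squared norm at least $|S|/2$. Hence $\lambda(L)\le2|\partial S|/|S|$. Also $\lambda(L)\le1$, so $\lambda(L)\le2\psi$. ∎

## Appendix C: Proof of Theorem 2

For $s\in\mathbb Z$, define
$$r_s=(2/3)^s,\qquad A_s=\frac3{r_s}\sum_i\min\{2\rho_i,r_s\}^3 .$$

**Definition 5 (Configuration).** A *configuration at scale $s$* is a vector $f$ together with closed intervals $I_i\subseteq[0,r_s]$ such that $f_i\in I_i$, $|I_i|\le2\rho_i$, and $I_i\cap I_j\ne\emptyset$ for every edge $\{i,j\}$.

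**Lemma 1 (One Fold).** *For every configuration $f$ at scale $s$, there is a configuration $f''$ at scale $s+1$ with*
$$\sqrt{Q(f)}\le\sqrt{Q(f'')}+\sqrt{A_s}.$$

*Proof.* Draw $t$ uniformly from $[r_s/3,2r_s/3]$. Set $f'_i=t$ if $t\in I_i$, and $f'_i=f_i$ otherwise. Node $i$ moves with probability at most $3|I_i|/r_s$, and by a distance at most $|I_i|$. Therefore
$$\mathbb E\|f-f'\|^2\le\sum_i3|I_i|^3/r_s\le A_s .$$
Fix a value of $t$ for which $\|f-f'\|^2\le A_s$.

No edge satisfies $f'_i<t<f'_j$. If one did, neither endpoint would have moved. Then $I_i$ would lie strictly to the left of $t$ and $I_j$ strictly to the right, although they intersect.

Let $F(y)=|y-t|$ and $f''_i=F(f'_i)$. By the previous paragraph, $|f''_i-f''_j|=|f'_i-f'_j|$ on every edge. So (P2) gives $Q(f'')=Q(f')$, and (P1) gives the stated inequality.

It remains to supply intervals for $f''$. The sets $F(I_i)$ are closed intervals in $[0,2r_s/3]$. They contain $f''_i$, are no longer than $I_i$, and intersect along edges. ∎

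**Lemma 2.** *If $\rho$ is a system of radii for $f$, then $\sqrt{Q(f)}\le\sum_{s\in\mathbb Z}\sqrt{A_s}$.*

*Proof.* Translate $f$ so that its entries lie in $[0,r_{s_0}]$ for some $s_0$. Put $I_i=[f_i-\rho_i,f_i+\rho_i]\cap[0,r_{s_0}]$. For an edge with $f_i\le f_j$, the point $\min\{f_i+\rho_i,f_j\}$ lies in both intervals. This is therefore a configuration at scale $s_0$.

Apply Lemma 1 repeatedly. A configuration at scale $s$ has $Q\le nr_s^2$, which tends to zero as $s\to\infty$. ∎

*Proof of Theorem 2.* If $\rho=0$, then $f$ is constant, so assume $\rho\ne0$. From the definition of $A_s$,
$$A_s\le\min\Big\{\frac{24}{r_s}\sum_i\rho_i^3,\ \ 3nr_s^2\Big\}. \tag{2}$$

For (b), let $b=(n^{-1}\sum_i\rho_i^3)^{1/3}$. Use the first bound in (2) when $r_s\ge b$ and the second when $r_s<b$. Both resulting series for $\sum_s\sqrt{A_s}$ are geometric, and each is at most $C\sqrt n\,b$. Lemma 2 gives (b).

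For (a), let $b=\|\rho\|$, so that $\sum_i\rho_i^3\le b^3$. By (2), the scales with $r_s\ge b$ and those with $r_s\le b/\sqrt n$ contribute at most $Cb$ to $\sum_s\sqrt{A_s}$. Only $O(\log n)$ scales remain.

For each $i$, splitting the sum at $r_s=2\rho_i$ gives
$$\sum_s\frac{\min\{2\rho_i,r_s\}^3}{r_s}\le4\rho_i^2\Big(3+\frac95\Big).$$
Hence $\sum_sA_s\le58b^2$. By Cauchy–Schwarz, the remaining scales contribute at most $Cb\sqrt{\log n}$. Lemma 2 gives (a).

The optimality of the factor $\log n$ is proved at the end of Appendix D.3. ∎

## Appendix D: Proof of Theorem 3

### D.1 Upper bounds

**The bound $\sqrt\Delta$.** Let $L_w\in\mathcal L^\pm$, and write $L=L_w$. Since $L^2\preceq L$,
$$\sum_{j\ne i}w_{ij}^2=(L^2)_{ii}-L_{ii}^2\le L_{ii}-L_{ii}^2\le\tfrac14 .$$
So $\sum_j|w_{ij}|\le\sqrt\Delta/2$ for every $i$.

Let $w^+=\max\{w,0\}$. A nonnegative Laplacian has norm at most twice its largest weighted degree. Thus $L\preceq L_{w^+}\preceq\sqrt\Delta\,I$. It follows that $L_{w^+}/\sqrt\Delta\in\mathcal L^+$ and $\gamma^+\ge\lambda(L)/\sqrt\Delta$.

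For the other bounds we use the dual description of Roch (2005), with a short proof for completeness. Call vectors $x_i$ in a Euclidean space and numbers $g_i\ge0$ a *certificate* if
$$\sum_ix_i=0,\qquad\sum_i\|x_i\|^2>0,\qquad\|x_i-x_j\|^2\le g_i^2+g_j^2\ \text{ on every edge}.$$
Its *value* is $\sum_ig_i^2/\sum_i\|x_i\|^2$.

**Lemma 3 (Duality).** *Every certificate has value at least $\gamma^+$, and some certificate has value at most $2\gamma^+$. If $G$ is vertex-transitive, the latter can be chosen with all $g_i$ equal.*

*Proof.* The gap $\gamma^{\rm mc}$ equals $\max_w\min_Y\langle L_w,Y\rangle$. Here $w\ge0$ has weighted degrees at most one, and $Y\succeq0$ satisfies $Y\mathbf 1=0$ and $\operatorname{tr}Y=1$. Both sets are compact and convex, so the maximum and minimum can be exchanged.

Write $Y$ as the Gram matrix of vectors $x_i$. The inner maximum is a fractional matching problem with edge values $\|x_i-x_j\|^2$. Its linear programming dual minimizes $\sum_ih_i$ subject to $h\ge0$ and $h_i+h_j\ge\|x_i-x_j\|^2$ on edges.

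Setting $g_i^2=h_i$, we see that the least value of a certificate is $\gamma^{\rm mc}$. Now apply (1). Averaging $(Y,h)$ over automorphisms preserves feasibility and value, which gives the last statement. ∎

**The logarithmic bounds.** Take a certificate with $\sum_i\|x_i\|^2=1$ and $\sum_ig_i^2\le2\gamma^+$. Let $\theta$ be a standard Gaussian vector, and put $f_i=\langle\theta,x_i\rangle$. Then $f\perp\mathbf 1$ and $\mathbb E\|f\|^2=1$. So $\lambda(L)\le\mathbb E\,Q(f)$ for every $L\in\mathcal L^\pm$.

Define
$$\rho_i=\max\{|f_i-f_j|:\{i,j\}\in E,\ g_j\le g_i\},$$
with $\rho_i=0$ if the set is empty. Each edge is counted at one of its endpoints at least, so $\rho$ is a system of radii for $f$.

Each $\rho_i$ is the maximum absolute value of at most $\Delta$ centered Gaussians, each of variance at most $2g_i^2$. The union bound on Gaussian tails gives
$$\mathbb E\rho_i^p\le Cg_i^p\log^{p/2}(2\Delta),\qquad p=2,3 .$$
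By Theorem 2(a),
$$\lambda(L)\le C\log n\sum_i\mathbb E\rho_i^2\le C\log n\,\log(2\Delta)\,\gamma^+ .$$

If $G$ is vertex-transitive, take all $g_i$ equal to $g$. Theorem 2(b) and Jensen's inequality give
$$\lambda(L)\le Cn\Big(\frac1n\sum_i\mathbb E\rho_i^3\Big)^{2/3}\le Cng^2\log(2\Delta)\le C\log(2\Delta)\,\gamma^+ .$$

### D.2 Lower bound for vertex-transitive graphs

Let $k\ge1$, $m=8k$ and $V=\mathbb Z_m^k$. Join two distinct nodes if their Euclidean distance on the torus $(\mathbb R/m\mathbb Z)^k$ is at most $2\sqrt k$. This is a connected Cayley graph. Its degree is at most
$$\sum_{z\in\mathbb Z^k}e^{4k-\|z\|^2}\le(2e^4)^k .$$

**Nonnegative weights.** Put $x_v=(e^{2\pi\mathrm iv_a/m})_{a\le k}\in\mathbb C^k$. These vectors sum to zero and have squared norm $k$. Every edge has squared length at most $16\pi^2k/m^2$. Lemma 3 with $g_v^2=8\pi^2k/m^2$ gives $\gamma^+\le8\pi^2/m^2$.

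**Signed weights.** On $L^2((\mathbb R/m\mathbb Z)^k)$, let $\mathcal A$ be the Fourier multiplier with symbol
$$a(\xi)=\frac1{2\sqrt k}\int_0^{\sqrt k}\big(1-\cos(t\|\xi\|)\big)\,dt=\frac12\Big(1-\frac{\sin(\sqrt k\|\xi\|)}{\sqrt k\|\xi\|}\Big),\qquad\xi\in\frac{2\pi}m\mathbb Z^k .$$
We have $0\le a\le1$ and $a(0)=0$. For $\xi\ne0$,
$$a(\xi)\ge c\min\{1,k\|\xi\|^2\}\ge ck/m^2 .$$

The multiplier $\cos(t\|\xi\|)$ solves the wave equation with zero initial velocity. By finite propagation speed, it enlarges supports by distance at most $t$ (see Cheeger, Gromov and Taylor, 1982). Hence $\mathcal A$ enlarges supports by at most $\sqrt k$.

Let $\chi_v$ be the indicator of the unit cube centered at $v$, and set $L_{uv}=\langle\chi_u,\mathcal A\chi_v\rangle$. The functions $\chi_v$ are orthonormal and sum to the constant function. Consequently $L$ is real and symmetric, with
$$0\preceq L\preceq I,\qquad L\mathbf 1=0,\qquad\lambda(L)\ge ck/m^2 .$$
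The cubes of nonadjacent nodes are more than $\sqrt k$ apart, so $L_{uv}=0$ for such pairs. Thus $L\in\mathcal L^\pm$, and the gain is at least $ck$.

Taking $k=\lfloor\log\Delta/\log(2e^4)\rfloor$ proves $R_{\rm vt}(\Delta)\ge c\log\Delta$. When this $k$ is zero, the bound follows from $R_{\rm vt}\ge1$.

### D.3 Lower bound for general graphs

**Lemma 4 (Multiscale Ring).** *For every integer $S\ge2$, there is a connected graph with at most $3\cdot8^S$ nodes, maximum degree at most $20S^2$, and gain at least $cS$.*

The lower bound on $R(n,\Delta)$ follows by taking the largest $S$ that $n$ and $\Delta$ allow. If no $S\ge2$ is allowed, it follows from $R\ge1$.

*Proof.* Set
$$\ell=2^{S+1},\qquad K=\lceil\log_2S\rceil,\qquad\varepsilon=2^{-14},\qquad m_s=4^{S-s},\qquad\sigma(s)=\max\{s-K,0\}.$$
The nodes form blocks $B(s,p)$ of size $m_s$, indexed by a level $0\le s\le S$ and a position $p\in\mathbb Z_\ell$. Hence $n\le\frac43\ell\,4^S\le3\cdot8^S$.

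A *link of conductance $\eta$* between blocks $B,B'$ with $|B|\le|B'|$ is built as follows. Choose a map $B'\to B$ with fibers of equal size. Join each node of $B'$ to its image by an edge of weight $\eta/|B'|$. If $f$ equals $\varphi$ on $B$ and $\varphi'$ on $B'$, the link contributes $\eta|\varphi-\varphi'|^2$ to the quadratic form.

We use three kinds of edges. Weights on coinciding edges are added.

1. For $s\ge1$, link $B(s,p)$ to $B(s-1,p)$ with conductance $m_s$. Also link $B(0,p)$ to $B(0,p+1)$ with conductance $m_0$.
2. For $s\ge1$, link $B(s,p)$ to each of $B(\sigma(s),p+2^s)$ and $B(\sigma(s),p-2^s)$ with conductance $\varepsilon sm_s$. Link it to $B(\sigma(s),p)$ with conductance $-2\varepsilon sm_s$.
3. Inside every block with more than one node, place a Margulis–Gabber–Galil expander with unit weights. This is an 8-regular multigraph, defined for every square number of nodes, with Laplacian gap at least $8-5\sqrt2>0.9$ (Hoory, Linial and Wigderson, 2006, Theorem 8.2). Loops are discarded.

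Let $L_1,L_2,L_3$ be the corresponding Laplacians, and let $L=L_1+L_2+L_3$. The graph $G$ consists of all edges used. Its maximum degree is at most $3\cdot4^K+3K+15\le20S^2$.

**Step 1: nonnegative weights.** For $v\in B(s,p)$, put $x_v=e^{2\pi\mathrm ip/\ell}$ and $g_v=2\pi2^s/\ell$. An edge whose higher endpoint has level $s$ changes the position by at most $2^s$. So $(x,g)$ is a certificate.

Since $m_s4^s=4^S$ for every $s$, and $n\ge\ell\,4^S$, its value satisfies
$$\frac1n\sum_vg_v^2\le\frac{4\pi^2(S+1)}{\ell^2}. \tag{3}$$
Once we know that $G$ is connected, Lemma 3 bounds $\gamma^+$ by the same quantity.

**Step 2: operator norms.** Weighted degrees give $\|L_1\|\le9/2$ and $\|L_3\|\le16$.

The three conductances in item 2 sum to zero. This holds at both ends of the links, so $L_2$ has zero diagonal. A link is a disjoint union of stars, and its adjacency matrix has norm $|\eta|/\sqrt{|B||B'|}$. The part of $L_2$ between levels $s$ and $\sigma(s)$ therefore has norm at most $4\varepsilon s\,2^{\sigma(s)-s}$.

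For $s\le K$, these norms sum to at most $4\varepsilon\sum_ss2^{-s}\le8\varepsilon$. For $s>K$, each is at most $4\varepsilon$, and each level occurs in at most two such parts. Their sum then has norm at most $8\varepsilon$. Thus
$$\|L_2\|\le16\varepsilon,\qquad\|L\|\le21 .$$

**Step 3: variation within blocks.** Let $U$ be the space of vectors that are constant on every block. Every link Laplacian maps $U$ into itself, and $L_3$ vanishes on $U$. By symmetry, $L$ preserves both $U$ and $U^\perp$. On $U^\perp$,
$$L\succeq(0.9-16\varepsilon)I\succeq I/2 .$$

**Step 4: Fourier modes.** On $U$, the operator $L$ commutes with rotations of the ring. It therefore suffices to consider vectors equal to $\varphi_se^{\mathrm i\xi p}$ on $B(s,p)$, where $\varphi_s\in\mathbb C$ and $\xi\in\frac{2\pi}\ell\mathbb Z\cap(-\pi,\pi]$.

Put $u_s=1-\cos(2^s\xi)$. We use the identity
$$|\varphi-e^{\mathrm i\theta}\varphi'|^2+|\varphi-e^{-\mathrm i\theta}\varphi'|^2-2|\varphi-\varphi'|^2=4(1-\cos\theta)\operatorname{Re}(\varphi\overline{\varphi'}).$$
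After division by $\ell\,4^S$, the squared norm and the quadratic form of the vector are
$$N=\sum_{s=0}^S4^{-s}|\varphi_s|^2,\qquad\mathcal E=T+2u_0|\varphi_0|^2+4\varepsilon\sum_{s=1}^Ss\,u_s4^{-s}\operatorname{Re}(\varphi_s\overline{\varphi_{\sigma(s)}}),$$
where $T=\sum_{s=1}^S4^{-s}|\varphi_s-\varphi_{s-1}|^2$.

Let $\alpha_s=2^{-s}(\varphi_s-\varphi_0)$, so that $\alpha_0=0$. The recursion $\alpha_s=\alpha_{s-1}/2+2^{-s}(\varphi_s-\varphi_{s-1})$ gives $\|\alpha\|\le\|\alpha\|/2+\sqrt T$. Hence
$$T\ge\tfrac14\|\alpha\|^2,\qquad N\le\tfrac83|\varphi_0|^2+2\|\alpha\|^2. \tag{4}$$

Substituting $\varphi_s=\varphi_0+2^s\alpha_s$ gives
$$4^{-s}\operatorname{Re}(\varphi_s\overline{\varphi_{\sigma(s)}})\ge4^{-s}|\varphi_0|^2-2^{-s}|\varphi_0|\big(|\alpha_s|+|\alpha_{\sigma(s)}|\big)-2^{\sigma(s)-s}|\alpha_s||\alpha_{\sigma(s)}| .$$
The last term vanishes for $s\le K$. For $s>K$ we have $s\,u_s2^{\sigma(s)-s}\le2$. Also $\sum_{s\ge1}|\alpha_{\sigma(s)}|^2\le\|\alpha\|^2$.

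Define
$$X=\sum_{s=1}^Ss\,u_s4^{-s},\qquad Z=\sum_{s=1}^Ss^2u_s^24^{-s}.$$
Cauchy–Schwarz and (4) yield
$$\begin{aligned}\mathcal E&\ge\big(\tfrac14-8\varepsilon\big)\|\alpha\|^2+(2u_0+4\varepsilon X)|\varphi_0|^2-8\varepsilon\sqrt Z\,|\varphi_0|\,\|\alpha\|\\&\ge\tfrac18\|\alpha\|^2+\big(2u_0+4\varepsilon X-256\varepsilon^2Z\big)|\varphi_0|^2 .\end{aligned} \tag{5}$$
The second line uses $8\varepsilon\sqrt Z|\varphi_0|\|\alpha\|\le\|\alpha\|^2/16+256\varepsilon^2Z|\varphi_0|^2$ and $8\varepsilon\le1/16$.

**Step 5: the finer levels restore positivity.** Suppose $\xi\ne0$. Let $j$ be the largest integer with $2^j|\xi|\le\pi$. Since $2\pi/\ell\le|\xi|\le\pi$, we have $0\le j\le S$.

For $s\le j$ we have $u_s\ge2\cdot4^s\xi^2/\pi^2$. Therefore
$$2u_0+4\varepsilon X\ge\frac{4\varepsilon}{\pi^2}(1+j+j^2)\xi^2\ge\frac\varepsilon4(j+1)^2\xi^2 .$$

To bound $Z$, use $u_s\le4^s\xi^2/2$ for $s\le j$ and $u_s\le2$ for $s>j$. Since $4^j\xi^2\le\pi^2<4^{j+1}\xi^2$,
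$$Z\le\frac{\pi^2}3j^2\xi^2+4(j+1)^24^{-(j+1)}\sum_{i\ge0}(i+1)^24^{-i}\le5(j+1)^2\xi^2 .$$
Because $1280\varepsilon\le1/8$, inequality (5) becomes
$$\mathcal E\ge\tfrac18\|\alpha\|^2+\tfrac\varepsilon8(j+1)^2\xi^2|\varphi_0|^2 .$$

The function $x^24^{-x}$ is nonincreasing on the positive integers. Hence
$$(j+1)^2\xi^2\ge\pi^2(j+1)^24^{-(j+1)}\ge\pi^2(S+1)^2/\ell^2 .$$
With (4), this gives $\mathcal E\ge c(S+1)^2\ell^{-2}N$.

Now suppose $\xi=0$. Then $\mathcal E=T\ge\|\alpha\|^2/4$. Here $\|\alpha\|^2$ is the normalized squared distance from the vector to the constant $\varphi_0$. If the vector is orthogonal to $\mathbf 1$, this distance is at least $N$.

**Conclusion.** We have shown that $\lambda(L)\ge c(S+1)^2/\ell^2>0$. In particular $G$ is connected, and $L/21\in\mathcal L^\pm$. Comparing with (3), the gain is at least $c(S+1)$. ∎

This example also shows that Theorem 2(a) is optimal. Take $f_v=\operatorname{Re}x_v$ and $\rho=g$. Then $f\perp\mathbf 1$ and $\|f\|^2=n/2$. By (3),
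$$f^\top(L/21)f\ge cS\|\rho\|^2\ge c\log n\,\|\rho\|^2 .$$

## Appendix E: Proof of Theorem 4

**Lower bound.** We use the hybrid argument of Bennett et al. (1997). Consider a stable protocol that $\delta$-averages in $r$ rounds, and let $M_t=J^\top W_tJ$. This matrix is supported on $G$, has norm at most one, and fixes $\mathbf 1$.

We have $\langle\mathbf 1,M_t^\top\mathbf 1\rangle=n$ and $\|M_t^\top\mathbf 1\|\le\sqrt n$, so $M_t^\top\mathbf 1=\mathbf 1$ as well. Hence
$$L_t=\tfrac14\big(2I-M_t-M_t^\top\big)\in\mathcal L^\pm .$$
For every $f$,
$$\|(W_t-I)Jf\|^2\le2\|f\|^2-2f^\top M_tf=4f^\top L_tf .$$

The average $\bar L=r^{-1}\sum_tL_t$ also lies in $\mathcal L^\pm$. So there is a unit vector $f\perp\mathbf 1$ with $f^\top\bar Lf\le\gamma^\pm$. On this input the output has norm at most $\delta$, and therefore differs from $f=J^\top Jf$ by at least $1-\delta$.

Using the identity $W_r\cdots W_1-I=\sum_tW_r\cdots W_{t+1}(W_t-I)$, we obtain
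$$1-\delta\le\sum_t\|(W_t-I)Jf\|\le2\sum_t\sqrt{f^\top L_tf}\le2r\sqrt{\gamma^\pm}.$$
Theorem 3 converts this into the stated bounds in terms of $\gamma^+$.

**Stable implementation.** We use a damped form of the walk of Szegedy (2004). The matrix $P$ in Algorithm 1 is symmetric and stochastic. Give node $i$ a coordinate $(i,j)$ for $j=i$ and for each neighbor $j$. Set $e_i=(\sqrt{P_{ij}})_j$.

Let $\Sigma$ exchange the coordinates $(i,j)$ and $(j,i)$. Then $J^\top\Sigma J=P$ and $\Sigma J\mathbf 1=J\mathbf 1$. Define
$$W=\Sigma\big((1+q^2)JJ^\top-q^2I\big).$$
The second factor is block diagonal, with eigenvalues $1$ and $-q^2$, and it fixes the range of $J$. So $W$ is a valid round of a stable protocol.

Let $z_t=W^tJf$ and $y_t=J^\top z_t$. Then $y_0=f$ and $y_1=Pf$. For $t\ge1$, the relation $\Sigma^2=I$ gives $J^\top\Sigma z_t=y_{t-1}$. Consequently
$$y_{t+1}=(1+q^2)Py_t-q^2y_{t-1},$$
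which is the recursion of Algorithm 1.

**Convergence.** On $\mathbf 1^\perp$, the eigenvalues of $P$ lie in $[0,1-\gamma^+]$. If $q=0$, one round suffices. Otherwise, write such an eigenvalue as $2q\cos\theta/(1+q^2)$. After $t$ rounds, the corresponding component of $f$ is multiplied by
$$q^t\Big(\cos t\theta+\frac{1-q^2}{1+q^2}\cos\theta\,\frac{\sin t\theta}{\sin\theta}\Big),$$
where the last quotient is read as $t$ when $\theta=0$.

Put $x=t(1-q)$. The multiplier has absolute value at most $e^{-x}(1+2x)\le2e^{-x/2}$. Finally, $\gamma^+=(1-q)^2/(1+q^2)$, so $x\ge t\sqrt{\gamma^+}$. The choice of $r$ in Algorithm 1 therefore gives error at most $\delta$. ∎
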